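# A short proof of the 3-approximation of smallest ε-Pareto sets for bi-objective problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bazgan, Jamain and Vanderpooten proved that, for a bi-objective problem with a routine SoftRestrict$_\delta$ for both objectives and $(1+\delta)^3\le 1+\varepsilon$, their algorithm SoftGreedy finds an ε-Pareto set of at most three times the minimum size $opt_\varepsilon$, using $O(opt_\varepsilon)$ routine calls. We give a short proof of this theorem, in which one chain of inequalities replaces the induction along an optimal set. Under the same assumptions, we obtain the same ratio with a simpler algorithm that makes at most $4\,opt_\varepsilon+1$ calls. We also show that the condition on δ cannot be weakened for deterministic algorithms that use only this routine.

*Keywords:* Multi-objective optimization, Pareto set, approximation algorithm, greedy algorithm, packing.

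## 1. Introduction

When solutions are evaluated on conflicting objectives, the possible trade-offs are described by the Pareto set, which is often far too large to be listed. An ε-Pareto set represents it up to a factor $1+\varepsilon$ on each objective. For a fixed number of objectives and under the usual encoding assumptions, there is always such a set of polynomial size [6]. Since a decision maker can examine only a few solutions, it is natural to ask for one whose size is close to the minimum [7, 3].

For two objectives, Vassilvitskii and Yannakakis [7] came within a factor 3 of the minimum using a routine called GAP. Bazgan, Jamain and Vanderpooten [1, Theorem 2] obtained the same factor with algorithm SoftGreedy, whose number of calls to the routine SoftRestrict is linear in the minimum size. Their analysis, adapted from Diakonikolas and Yannakakis [3], sorts an optimal set and compares it with the output through a simultaneous induction on three statements. This paper gives a proof based on a local observation: *no feasible point approximately dominates more than three of the auxiliary points found by the algorithm.*

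Section 2 fixes the notation and reviews earlier work. Section 3.1 contains the complete proof of the theorem of [1]. The rest of the paper is not needed for that proof. Section 3.2 presents a simpler algorithm with the same guarantee, and Section 4 examines the condition on the tolerance of the routine. We end with an open question.

## 2. Preliminaries

Two objectives $f_1,f_2$ are to be minimized. Let $Z\neq\emptyset$ be the set of feasible points, that is, of the vectors $z=(z_1,z_2)$ of objective values of feasible solutions. As in [1], these values are positive rationals with numerators and denominators of at most $m$ bits. Thus $Z$ is a finite subset of $[2^{-m},2^m]^2$.

Given rationals $\varepsilon,\delta>0$, we write
$$\alpha=1+\delta,\qquad \gamma=1+\varepsilon .$$
A point $p$ *covers* a point $z$ if $p_1\le\gamma z_1$ and $p_2\le\gamma z_2$. An *ε-Pareto set* is a subset of $Z$ that contains, for each $z\in Z$, a point covering $z$. The minimum size of such a set is denoted by $opt_\varepsilon$.

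A *generic* algorithm sees the instance only through $m$ and the answers of a routine. We abbreviate SoftRestrict$_\delta(f_1,f_2\le t)$ to Left$(t)$, and SoftRestrict$_\delta(f_2,f_1<b)$ to Down$(b)$. A call may answer NO only if no feasible point meets its constraint. Any other answer is a feasible point with the following guarantee.

> **(L)** If $q=\mathrm{Left}(t)$, then $q_2\le\alpha t$, and $q_1\le\alpha z_1$ for every $z\in Z$ with $z_2\le t$.
>
> **(D)** If $r=\mathrm{Down}(b)$, then $r_1<\alpha b$, and $r_2\le\alpha z_2$ for every $z\in Z$ with $z_1<b$.

The strict constraint requires no further assumption. If $b$ has denominator $d$, it suffices to impose $f_1\le b-2^{-m}/d$, and for $b=\infty$ we impose $f_1\le2^m$.

With exact routines, a greedy procedure that minimizes the two objectives in turn finds a smallest ε-Pareto set [5, 7, 3]. Both algorithms below follow this scheme. If the routine respects its constraint exactly and approximates only the objective, the factor 2 is achievable [3]; see [4] for an analogue for sets that are exact in one objective. SoftRestrict is polynomially equivalent to GAP [1], for which no polynomial time generic algorithm achieves a factor below 3 [7]. None of these results is used in our proofs.

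## 3. Approximation within a factor 3

Throughout this section we assume that $\delta\le\sqrt[3]{1+\varepsilon}-1$, that is, $\alpha^3\le\gamma$.

### 3.1. A short analysis of algorithm SoftGreedy

**Algorithm description.** SoftGreedy sweeps the objective space by decreasing values of $f_1$. At iteration $i$, the points still to be covered satisfy $z_1<b_{i-1}$. An auxiliary point $r^i$ estimates their lowest value on $f_2$. This estimate determines a bound $t_i$, under which the next output point $q^i$ is sought.

> **Algorithm 1: SoftGreedy [1]**
>
> 1. $f_1^{\min}\leftarrow \mathrm{Left}(2^m)_1/\alpha$; $\ t_0\leftarrow0$; $\ b_0\leftarrow\infty$; $\ Q\leftarrow\emptyset$
> 2. **for** $i=1,2,\dots$ **do**
> 3. &emsp; $r^i\leftarrow\mathrm{Down}(b_{i-1})$; **if** the answer is NO **then return** $Q$
> 4. &emsp; $t_i\leftarrow\frac{\gamma}{\alpha}\max\{t_{i-1},\,r^i_2/\alpha\}$
> 5. &emsp; $q^i\leftarrow\mathrm{Left}(t_i)$
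> 6. &emsp; **if** $i\ge2$ and $q^i_1>r^i_1$ **then** $q^i\leftarrow r^i$
> 7. &emsp; $b_i\leftarrow q^i_1/\gamma$; $\ Q\leftarrow Q\cup\{q^i\}$
> 8. &emsp; **if** $b_i\le f_1^{\min}$ **then return** $Q$

This is Algorithm 1 of [1], with the first iteration moved inside the loop and the unused value $f_2^{\min}$ omitted. We have also made explicit the exit at step 3, which can occur because $f_1^{\min}$ is only a lower bound on $f_1$.

**Algorithm analysis.** Each inequality below is asserted whenever its terms are defined. Step 4 gives
$$\gamma r^i_2\ \le\ \alpha^2t_i\ \le\ t_{i+1}. \tag{1}$$
In particular $r^i_2\le t_i$. Hence step 5 never answers NO, and $q^i$ still satisfies (L) with $t=t_i$ after step 6. Steps 3, 6 and 7, together with (D), give
$$q^{i+1}_1\ \le\ r^{i+1}_1\ <\ \frac{\alpha}{\gamma}\,q^i_1. \tag{2}$$
Thus the points $q^i$ are distinct, and the algorithm stops with a set $Q=\{q^1,\dots,q^s\}$.

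**Proposition 1.** *Every feasible point is covered by a point of $Q$.*

*Proof:* Let $z\in Z$. Both stopping rules ensure that $z_1\ge b_s$, so $b_i\le z_1<b_{i-1}$ for some $i\ge 1$. Then $q^i_1\le\gamma z_1$, and $r^i_2/\alpha\le z_2$ by (D). Moreover $t_{i-1}<z_2$. This is clear for $i=1$, and otherwise it follows from (L), since $\alpha z_1<\gamma b_{i-1}=q^{i-1}_1$. Step 4 now yields $q^i_2\le\alpha t_i\le\gamma z_2$. □

**Proposition 2.** *No feasible point covers both $r^i$ and $r^j$ when $j\ge i+3$.*

*Proof:* Let $p\in Z$ cover $r^i$. Then $p_2\le t_{i+1}$ by (1), so $q^{i+1}_1\le\alpha p_1$ by (L). Applying (2) to the $j-i-1\ge2$ indices $i+1,\dots,j-1$, we get
$$\gamma r^j_1\ <\ \gamma\Big(\frac{\alpha}{\gamma}\Big)^2q^{i+1}_1\ \le\ \frac{\alpha^3}{\gamma}\,p_1\ \le\ p_1 .$$
Hence $p$ does not cover $r^j$. □

The theorem of [1] follows by counting.

**Theorem 1.** *Given SoftRestrict$_\delta$ for both objectives, with $\delta\le\sqrt[3]{1+\varepsilon}-1$, SoftGreedy returns an ε-Pareto set of at most $3\,opt_\varepsilon$ points and makes $O(opt_\varepsilon)$ routine calls.*

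*Proof:* By Proposition 1, $Q$ is an ε-Pareto set. A smallest ε-Pareto set covers $r^1,\dots,r^s$, and by Proposition 2 each of its points covers at most three of them. So $s\le3\,opt_\varepsilon$. The number of calls is at most $2s+2$. □

**Comparison to the existing proof.** Inequalities (1) and (2) appear in [1], and Proposition 1 condenses the covering argument given there. The simplification lies in the bound on the size. In [1], the $i$-th point of a sorted optimal set is tracked against $q^{3i-2}$, $q^{3i-1}$ and $q^{3i}$, and its existence and its position are established together by induction. Proposition 2 concerns one arbitrary feasible point, so the sorting, the matching of indices and the three induction hypotheses all disappear. The optimal set enters only in the final count, which is the standard packing bound for covering problems.

### 3.2. A simpler algorithm

Proposition 2 shows that the points $r^1,r^4,r^7,\dots$ need distinct points to cover them. This suggests computing such a sequence directly, and spending three output points on each of its terms. The running maximum, the exchange at step 6 and the value $f_1^{\min}$ then become unnecessary.

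**Algorithm description.** Iteration $i$ deals with the feasible points satisfying $b_i\le z_1<b_{i-1}$. A point $u^i$ covers them all, except for those in one horizontal strip and one vertical strip. Each strip takes one more point.

> **Algorithm 2**
>
> 1. $b_0\leftarrow\infty$; $\ Q\leftarrow\emptyset$
> 2. **for** $i=1,2,\dots$ **do**
> 3. &emsp; $r^i\leftarrow\mathrm{Down}(b_{i-1})$; **if** the answer is NO **then return** $Q$
> 4. &emsp; $u^i\leftarrow\mathrm{Left}(\gamma r^i_2)$; $\ b_i\leftarrow u^i_1/(\alpha^2\gamma)$
> 5. &emsp; $v^i\leftarrow\mathrm{Left}(\alpha r^i_2)$; $\ w^i\leftarrow\mathrm{Down}(\alpha^2b_i)$
> 6. &emsp; add $u^i$, $v^i$ and, unless it is NO, $w^i$ to $Q$

**Algorithm analysis.** Point $r^i$ meets the constraints of both calls to Left, so neither answers NO. Also $u^i_1\le\alpha r^i_1<\alpha^2b_{i-1}$, so the bounds $b_i$ decrease.

**Theorem 2.** *Under the assumptions of Theorem 1, Algorithm 2 returns an ε-Pareto set of at most $3\,opt_\varepsilon$ points and makes at most $4\,opt_\varepsilon+1$ routine calls.*

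*Proof:* If $p\in Z$ covers $r^i$, then $p_2\le\gamma r^i_2$. For every $j>i$, (L) and (D) then give
$$p_1\ \ge\ u^i_1/\alpha\ =\ \gamma\alpha b_i\ >\ \gamma r^j_1 .$$
Hence no feasible point covers two of the points $r^i$, and at most $opt_\varepsilon$ iterations are completed. This proves both bounds.

Now let $z\in Z$. Since the last call answers NO, we have $b_i\le z_1<b_{i-1}$ for some completed iteration $i$, and $r^i_2\le\alpha z_2$ by (D). One of the points added at this iteration covers $z$:

(i) If $z_2\le\alpha r^i_2$, then $v^i_1\le\alpha z_1$ and $v^i_2\le\alpha^2r^i_2\le\alpha^3z_2$.

(ii) If $z_1<\alpha^2b_i$, then $w^i$ exists, $w^i_1<\alpha^3b_i\le\alpha^3z_1$ and $w^i_2\le\alpha z_2$.

(iii) Otherwise, $u^i_1=\gamma\alpha^2b_i\le\gamma z_1$ and $u^i_2\le\gamma\alpha r^i_2<\gamma z_2$. □

**Comparison to existing algorithms.** The bound on the number of calls drops from about $6\,opt_\varepsilon$ in [1] to $4\,opt_\varepsilon+1$. The points $u^i$ alone form an ε′-Pareto set of size at most $opt_\varepsilon$, where $1+\varepsilon'=\alpha^2\gamma$. That such a set can be computed for every $\varepsilon'>\varepsilon$ is a result of [7], and Algorithm 2 may be read as repairing one. Replacing each optimal object by a constant number of others is a familiar device in geometric covering; see [2] for a recent use with three squares.

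## 4. Larger tolerances

Both proofs use the condition $\alpha^3\le\gamma$. We show that it is necessary, by the method of indistinguishable instances used in [7, 3].

**Proposition 3.** *Fix $\delta>\sqrt[3]{1+\varepsilon}-1$. Consider a deterministic generic algorithm that calls only SoftRestrict$_\delta$, for either objective, and always returns an ε-Pareto set. On some bi-objective instance with $opt_\varepsilon=1$, and for some valid answers of the routine, it returns at least five points.*

*Proof:* An answer that is valid for one tolerance is valid for any larger one, so we may assume $\alpha\le\gamma<\alpha^3$. Choose rationals $x_1,\dots,x_5$ with
$$x_1=1,\qquad x_3=\alpha\gamma,\qquad x_{k+1}>\frac{\gamma}{\alpha}\,x_k\quad(k=1,\dots,4).$$
This is possible because $\alpha\gamma>(\gamma/\alpha)^2$. Let $y^k=(x_k,x_{6-k})$ and $T=\{y^1,\dots,y^5\}$. The only point of $T$ that covers $y^k/\alpha$ is $y^k$.

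Consider the five instances $Z_k=T\cup\{y^k/\alpha\}$, with a common value of $m$. Answer each call by optimizing exactly over $T$, with the bound multiplied by $\alpha$. These answers are valid for all five instances, since for each $z\in Z_k$ some $y\in T$ satisfies $y\le\alpha z$ in both coordinates.

The algorithm therefore returns the same set on all five instances. This set lies in $\bigcap_kZ_k=T$ and covers every $y^k/\alpha$, so it equals $T$. Yet the single point $y^3/\alpha=(\gamma,\gamma)$ covers all of $Z_3$. □

## 5. Conclusions

For two objectives and $(1+\delta)^3\le1+\varepsilon$, the guarantee of SoftGreedy follows from a packing bound on its own auxiliary points. The same idea leads to an algorithm in which the factor 3 counts one corner point and two strips. We leave open whether, under the same assumptions, this factor can be reached with $c\cdot opt_\varepsilon+O(1)$ routine calls for some $c<4$.
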